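# The Spectral Threshold for Causal Inference in Sequential Ising Models with Persistent Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much interference is compatible with causal estimation in the sequential Ising model of Paschalidis, Daskalakis and Shah. Their guarantee requires the interaction matrix $J$ and the temporal coupling $\eta$ to satisfy $\|J\|_\infty+|\eta|<1$. For static Ising models, such row-sum conditions can often be replaced by a constant bound on the operator norm. We show that here no constant works for all $\eta$. For every large $\eta$, we construct bounded-degree networks of operator norm $O(e^{-\eta/2})$ on which every estimator of a treatment effect has constant error, although the latent confounders have rank three. Conversely, operator norm $ce^{-|\eta|/2}$ makes all treatment effects stable under parameter error, provided the rows of $J$ have Euclidean norm at most $ce^{-|\eta|}$. Our examples can have arbitrarily small row norms, so on such networks the threshold is determined up to absolute constants. It is the inverse fourth root of the time for which an outcome persists.

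## 1 Introduction

Guarantees for causal inference under outcome interference usually rest on weak dependence. The classical version is Dobrushin's condition, which bounds the total absolute influence on each unit. Paschalidis, Daskalakis and Shah [1] use it to estimate treatment effects from one trajectory of a sequential Ising model with low-rank confounding. They first learn the parameters. They then show that small parameter errors cause small errors in the treatment effect when spatial and temporal dependence are jointly weak. They list Dobrushin's condition as a limitation of their theory.

To see what is left out, consider consumers who choose between two products each week. Each imitates some acquaintances and avoids the choices of others, and each rarely switches. Mixed signs can make the operator norm of the network far smaller than its row sums. Rare switching means that the temporal coupling $\eta$ is large: left alone, an outcome persists for about $e^{2\eta}$ steps.

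Neither feature looks harmful alone. Without interference, treatment effects are stable for every fixed $\eta$. With a small operator norm, each time step is a high-temperature Ising model whatever $\eta$ is [2]. One might therefore expect a small absolute bound on the operator norm to suffice.

**Contributions.** We show that this expectation is false and find the correct scale.

First, we construct networks of operator norm $O(e^{-\eta/2})$ on which time-varying fields make the population remember its first-period state for exponentially many steps. Confounding in that one period then changes a treatment effect by a constant without changing the law of the data. No estimator is consistent.

Second, we prove that the exponent is optimal on networks whose influence is spread over many neighbors. This extends the stability theorem of [1] to arbitrary $\eta$ and to networks with arbitrarily large row sums. On bounded-degree networks it yields consistent estimation below the threshold.

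### 1.1 Related Works

**Causal Inference under Outcome Interference.** The Markov random field approach is due to Tchetgen Tchetgen, Fulcher and Shpitser [3]. In the static setting, Bhattacharya and Sen [4] estimate effects on mean-field networks whose operator norm is below a universal constant. Their later work [5] gives computational barriers at low temperature. Our obstruction is statistical and occurs when every step is at arbitrarily high temperature. Menzel [6] discusses the difficulties caused by multiple equilibria.

The closest result is Theorem 2 of [1]. Its proof contracts one step at a time, and it also works when $\|J\|_\infty+\tanh|\eta|<1$. For large $\eta$, this allows only row sums of order $e^{-2\eta}$.

**Spectral Conditions for Ising Models.** Bauerschmidt and Bodineau [7] and Eldan, Koehler and Zeitouni [2] proved functional inequalities under an operator norm bound, uniformly in the external field. We apply the inequality of [2] within each step. Across steps, the problem resembles an asynchronous linear iteration. Chazan and Miranker [8] showed that, under arbitrary bounded delays, convergence of such iterations depends on the entrywise absolute value of the matrix. Our estimate for the relevant matrix products uses a dyadic decomposition in the style of the Rademacher–Menshov inequality.

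**Memory in Noisy Systems.** Repeatedly restoring a bit held in a bundle of unreliable components is von Neumann's idea [9]. Storage in Ising dynamics is studied in [10], and Stahl and Lake [11] lengthen memory by driving a spin chain. The new feature of our construction is that its couplings have arbitrarily small operator norm. To hide the stored bit, we write an Ising measure as a mixture of its posteriors, a standard device in localization arguments [12].

## 2 Setup

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The $i$th row of a matrix $J$ is $J_i$.

**Model.** Let $\Gamma$ be a known symmetric $N\times N$ matrix with zero diagonal. We normalize $\|\Gamma\|=1$, whereas [1] normalizes the row sums. Put $J=\xi\Gamma$ and
$$\mu_b(y)\propto\exp\big(\tfrac12y^\top Jy+b^\top y\big),\qquad y\in\{-1,1\}^N.$$
Fix an initial state $x^{(0)}$ and interventions $z\in\{-1,1\}^{N\times T}$, with $T\ge2$. The outcomes form the Markov chain
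$$x^{(t)}\mid x^{(t-1)}\sim\mu_{h^{(t)}+\eta x^{(t-1)}},\qquad h^{(t)}=\alpha^{(t)}+\beta z^{(t)}.$$
The latent confounders $\alpha^{(t)}$ are the columns of a matrix $A$, and $\theta=(A,\beta,\xi,\eta)$. We observe one trajectory, with law $p_\theta(\cdot\mid Z)$, under a design $Z$.

**Causal Estimands.** Let $M_\theta(z)$ be the expectation of $\frac1{NT}\sum_{i,t}x_i^{(t)}$ under $z$. Following [1], define
$$\mathrm{GTE}_\theta(z_1,z_0)=M_\theta(z_1)-M_\theta(z_0),\qquad \|\theta\|_\star=\frac{\|A\|_F^2}{NT}+\beta^2+\xi^2+\eta^2.$$
The global average treatment effect is $\mathrm{GTE}_\theta(\mathbf 1,-\mathbf 1)$.

**Conditions for Estimation.** Let $\nu(\Gamma)=\max_i\|\Gamma_i\|\le1$. For a $d$-regular graph with equal positive weights, $\nu(\Gamma)=d^{-1/2}$. Call $\Gamma$ *$d$-sparse* if each row has at most $d$ nonzero entries and $\|\Gamma\|_F^2\ge N/d$.

The following assumptions parallel those of [1].

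**Assumption 1.** The true parameter lies in the set $\Theta$ on which $\operatorname{rank}A\le k$, $|\alpha_i^{(t)}|\le B$, $|\beta|\le B$, $|\xi|\le\bar\xi$ and $|\eta|\le\bar\eta$.

**Assumption 2.** There is $\varkappa>0$ such that, for every real $\tilde\beta$ and every $\tilde A$ of rank at most $2k$,
$$\|\tilde A+\tilde\beta Z\|_F^2\ge\varkappa\big(\|\tilde A\|_F^2+NT\tilde\beta^2\big).$$

Since $|\langle\tilde A,Z\rangle|\le\sqrt{2k}\,\|\tilde A\|_F\|Z\|$, Assumption 2 holds with $\varkappa=1/2$ when $\|Z\|^2\le NT/(8k)$. For example, leave the first period untreated and assign later treatments by fair coins. This design qualifies with high probability once $\min(N,T)$ exceeds a constant multiple of $k$.

## 3 Main Results: Impossibility, Stability

**Impossibility.** Our first result gives models that generate the same data and have different causal effects.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every sufficiently large $\eta$. There are $0<\xi\le Ce^{-\eta/2}$, an integer $d$, a constant $c_\eta>0$, and $d$-sparse networks with $\nu(\Gamma)\le e^{-\eta/2}$ for infinitely many $N$, with the following property.*

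*Let $x^{(0)}=-\mathbf 1$, $\beta=\eta/2$ and $T\le e^{c_\eta N}$. There exist an intervention $z_1$, a parameter $\theta_0=(A_0,\beta,\xi,\eta)$ and a random parameter $\theta_\omega=(A_\omega,\beta,\xi,\eta)$ such that:*

1. *$A_0$ and $A_\omega$ have rank at most $3$, have entries in $[-3\eta,3\eta]$, and differ only in their first column.*
2. *For every design $Z$ whose first column is $-\mathbf 1$, we have $\mathbb E_\omega\,p_{\theta_\omega}(\cdot\mid Z)=p_{\theta_0}(\cdot\mid Z)$.*
3. *With probability at least $1-e^{-c_\eta N}$ over $\omega$,*
$$\mathrm{GTE}_{\theta_0}(z_1,-\mathbf 1)-\mathrm{GTE}_{\theta_\omega}(z_1,-\mathbf 1)\ge\tfrac12.$$

*If rank $e^{2\eta}$ is allowed, one can take $z_1=\mathbf 1$.*

The proof is in Appendix A. Since $\|\theta_\omega-\theta_0\|_\star=O(\eta^2/T)$, the treatment effect has no modulus of continuity that is uniform in $N$ and $T$. The theorem also rules out estimators that bypass parameter learning.

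**Corollary 1.** *In the setting of Theorem 1, fix a design as in part 2 and any estimator of $\mathrm{GTE}(z_1,-\mathbf 1)$. It may know $\beta,\xi,\eta$ and every column of $A$ except the first. Under $\theta_0$ or some $\theta_\omega$, its error is at least $1/4$ with probability at least $1/2-e^{-c_\eta N}$.*

*Proof.* Consider the event that the estimate is less than $1/4$ away from $\mathrm{GTE}_{\theta_0}$. If its probability under $\theta_0$ is at most $1/2$, we are done. Otherwise, by part 2, it has probability at least $1/2-e^{-c_\eta N}$ under some $\theta_\omega$ satisfying the inequality in part 3. ∎

The construction stores one bit in $n$ groups of units, which we call registers, and refreshes them in turn through relays. Reading a register costs a factor $\xi$, and writing costs another. A Hadamard matrix lets any chosen register pool half of the relays, which gains a factor of order $\sqrt n$. A full cycle must end before the registers forget, so $n\lesssim e^{2\eta}$. The resulting gain is of order $\xi^2e^{\eta}$.

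**Stability.** The next theorem shows that no network with $\nu(\Gamma)\le e^{-\eta/2}$ does better, under any fields.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$\bar\xi\le ce^{-\bar\eta/2}\qquad\text{and}\qquad\bar\xi\,\nu(\Gamma)\le ce^{-\bar\eta}.\tag{1}$$
*Then for all $x^{(0)},z_0,z_1$ and all $\theta,\theta'$ with $|\xi|,|\xi'|\le\bar\xi$ and $|\eta|,|\eta'|\le\bar\eta$,*
$$\big(\mathrm{GTE}_\theta(z_1,z_0)-\mathrm{GTE}_{\theta'}(z_1,z_0)\big)^2\le Ce^{4\bar\eta}\|\theta-\theta'\|_\star.$$

The proof is in Appendices B and C. It needs no bound on the degrees, the row sums, the rank or the fields. If $\nu(\Gamma)\le e^{-\bar\eta/2}$, the first inequality in (1) implies the second. For an arbitrary network, including the Sherrington–Kirkpatrick model, both hold when $\bar\xi\le ce^{-\bar\eta}$.

**Corollary 2.** *Let $\Gamma$ be $d$-sparse, and suppose that (1) and Assumptions 1 and 2 hold. Let $\hat\theta$ maximize the likelihood over $\Theta$. Then for all $z_0,z_1$,*
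$$\mathbb E\big(\mathrm{GTE}_{\hat\theta}(z_1,z_0)-\mathrm{GTE}_{\theta}(z_1,z_0)\big)^2\le C(B,d,\bar\eta,\varkappa)\,\frac{k(N+T)}{NT}.$$

The proof is in Appendix D. To combine the corollaries, fix a large $\bar\eta$, $k\ge3$ and $B\ge3\bar\eta$, and consider sparse networks with $\nu(\Gamma)\le e^{-\bar\eta/2}$. Consistent estimation is always possible for $\bar\xi\le ce^{-\bar\eta/2}$, and it can be impossible for $\bar\xi\ge Ce^{-\bar\eta/2}$.

## 4 Limitations

We do not know whether the second inequality in (1) is needed. Over all networks, our results place the threshold between $ce^{-\eta}$ and $Ce^{-\eta/2}$.

The lower bound uses positive $\eta$, an untreated first period, and a specially designed signed network and schedule. Its row sums exceed one, so it does not contradict [1]. The constants are far from practical, and for small $\eta$ Theorem 2 does not cover the whole region treated in [1]. We make no claim that the estimator in Corollary 2 can be computed efficiently.

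## 5 Conclusion

We determine, up to constants, the operator norm at which causal estimation in sequential Ising models breaks down on networks with small row norms. High temperature at every step does not prevent a population from storing the effect of one confounded period. The tolerable interference decays as the inverse fourth root of the persistence time, much more slowly than one-step contraction suggests.

## Appendix A: Proof of Theorem 1

We build the network and schedule, show that they preserve a bit, and then hide that bit from the observer. Throughout, $\eta$ is large and $O(\cdot)$ hides absolute constants.

### A.1 Construction

Let $n$ be the largest power of two not exceeding $e^{2\eta-128}$, and put
$$w=\sqrt{160}\,n^{-1/4},\qquad\epsilon=\frac1{1000n}.$$
Then $\epsilon\le w^2$, $e^{-\eta}\le w^2$ and $1-\tanh(\eta-60)\le\epsilon$.

Let $H$ be the Sylvester–Hadamard matrix of order $n$. It is a symmetric sign matrix with $H^2=nI$, and each set $S_i=\{j:H_{ij}=1\}$ has at least $n/2$ elements. Define
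$$W=I+\frac{H}{8\sqrt n},\qquad\bar J=w\begin{pmatrix}0&W&-W\\W&0&0\\-W&0&0\end{pmatrix}.$$

Choose an even $d_0\ge e^\eta$ with $3\sqrt{3n/d_0}\le\epsilon/2$. By [13, Theorem 1.3], for every large $m$ there is a $d_0$-regular graph on $m$ vertices whose nontrivial eigenvalues are at most $3\sqrt{d_0}$ in absolute value. Let $G$ be its adjacency matrix divided by $d_0$. Set
$$N=3nm,\qquad J=\bar J\otimes G,\qquad\xi=\|J\|,\qquad\Gamma=J/\xi.$$
The eigenvalues of $W$ are $7/8$ and $9/8$. Hence $\xi\le2w=O(e^{-\eta/2})$, and every row of $\Gamma$ has squared norm between $1/(6d_0)$ and $1/d_0$. Thus $\Gamma$ is $2nd_0$-sparse and $\nu(\Gamma)\le d_0^{-1/2}\le e^{-\eta/2}$.

The units form $3n$ groups of size $m$. The first $n$ are *registers*, with average outcomes $r_1,\dots,r_n$. The others form $n$ pairs of *relays*, with averages $c_j^+$ and $c_j^-$. Applying $\bar J$ to these averages gives $\pm\phi$ on the relays and $\psi$ on the registers, where
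$$\phi=wWr,\qquad\psi=wW(c^+-c^-),\qquad\|\phi\|^2\le2w^2n.$$

The table defines $A_0$ and $z_1$. Here $q\ge0$ is an integer and $i=1+(q\bmod n)$ is the *target* register.

| Time | $\alpha$ on registers | Treated registers | $\alpha$ on relays | Treated pairs |
|---|---|---|---|---|
| $1$ | $\eta$ | all | $-3\eta/2$ | none |
| odd $t\ge3$ | $\eta/2$ | none | $-3\eta/2$ | none |
| $4q+2$ | $\eta/2$ | only $i$ | $\eta/2$ | $S_i$ |
| $4q+4$ | $-\eta/2$ | all but $i$ | $\eta/2$ | $S_i$ |

The matrix $A_0$ has only two distinct rows. For the version with $z_1=\mathbf 1$, replace $A_0$ by $A_0+\beta(z_1-\mathbf 1)$ and then replace $z_1$ by $\mathbf 1$. The new matrix has at most $2n$ distinct rows. In both versions the fields $h$ have the following properties.

- **Under $z_1$.** Relays have field $-2\eta$ at odd times. At even times, the pairs in $S_i$ have field $\eta$ and the others have field $0$. For $t\ge2$, registers have field $0$, except that the target has field $\eta$ at time $4q+2$ and $-\eta$ at time $4q+4$.
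- **Under $-\mathbf 1$.** Relay fields are at most $-2\eta$ at odd times and at most $0$ at even times. Register fields are at most $0$ for $t\ge2$, and at most $-\eta$ when $4$ divides $t$.

### A.2 Preserving a Bit

**Lemma 1.** *Let $y\sim\mu_b$ for any $b$, and let $\bar y$ be its vector of group averages. With probability at least $1-6ne^{-m\epsilon^2/8}$, every group $p$ satisfies*
$$\Big|\bar y_p-\frac1m\sum_{l\in p}\tanh\big(b_l+(\bar J\bar y)_p\big)\Big|\le\epsilon.$$

*Proof.* A group contains no edges. Given the other groups, its spins are independent with means $\tanh(b_l+J_ly)$. By Hoeffding's inequality, $\bar y_p$ is within $\epsilon/2$ of the average of these means, except with probability $2e^{-m\epsilon^2/8}$. The eigenvalue bound gives
$$\|Jy-(\bar J\bar y)\otimes\mathbf 1\|\le3\sqrt{3nm/d_0}\le\epsilon\sqrt m/2.$$
Conclude by Cauchy–Schwarz, since $\tanh$ is $1$-Lipschitz. ∎

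Call a trajectory *regular* if this conclusion holds at every step. Consider a group with previous average $a$, and suppose its field $h$ is constant on the group. On a regular trajectory, its new average is within $\epsilon$ of
$$\frac{1+a}2\tanh(h+u+\eta)+\frac{1-a}2\tanh(h+u-\eta),\tag{2}$$
where $u$ is the current value of $\pm\phi_j$ or $\psi_i$.

**Lemma 2.** *Consider a regular trajectory under $z_1$ or $-\mathbf 1$, with arbitrary register fields. At any time, let $S$ be the set of relay pairs with field $\eta$. Then*
$$\sum_{j\in S}|c_j^\pm\mp\phi_j|+\sum_{j\notin S}|c_j^\pm+1|=O(w^2n),\tag{3}$$
$$\psi_i=\frac{40}n\sum_{j\in S}H_{ij}(Wr)_j+O(w)\quad\text{for every }i.\tag{4}$$

*Proof.* For $v\le-\eta$ and any $u$,
$$1+\tanh(v+u)\le2e^{-\eta}+u^2.$$
Indeed, the first term suffices when $|u|\le\eta/2$, and otherwise $u^2\ge2$. At odd times $S$ is empty and $h\pm\eta\le-\eta$. So (2) and the bound on $\|\phi\|^2$ give (3).

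At an even time, replacing $a$ by $-1$ in (2) costs at most $1+a$. By the odd case, these costs sum to $O(w^2n)$. What remains is $\tanh(h-\eta\pm\phi_j)$. Use $|\tanh u-u|\le u^2$ for $j\in S$, and the displayed inequality for $j\notin S$. This proves (3).

Substituting (3) into the definition of $\psi$ gives
$$\psi_i=\frac{w}{4\sqrt n}\sum_{j\in S}H_{ij}\phi_j+O(w+w^3\sqrt n).$$
This is (4), because $w^2\sqrt n=160$. ∎

**Lemma 3.** *Let $s\in\{-1,1\}$. On a regular trajectory under $z_1$, if $sr_i\ge0.99$ for all $i$ at time $1$, then $sr_i\ge0.98$ for all $i$ at all times. Under $-\mathbf 1$, the same holds for $s=-1$. The register fields at time $1$ may be arbitrary.*

*Proof.* By (4), $|\psi_i|\le45+O(w)\le60$. So (2) shows that a register with field $0$ moves by at most $2\epsilon$ in one step.

Under $z_1$, we argue by induction on time. Suppose register $i$ is the current target. Every other register has field $0$, so $sr_j\ge1/2$ for $j\ne i$ at the current time. Therefore
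$$s\sum_{j\in S_i}(Wr)_j\ge\frac n4-\frac32-\frac{\sqrt n\,\|r\|}{8}\ge\frac n8-\frac32,$$
and (4) gives $s\psi_i\ge4$. Note that $\tanh4\ge0.999$. By (2), field $s\eta$ restores $sr_i\ge0.998$, while field $-s\eta$ lowers $sr_i$ by at most $0.002$.

Each register is restored once every $4n$ steps. Before its first restoration, or between two restorations, it loses at most $8n\epsilon+0.002=0.01$. This closes the induction.

Under $-\mathbf 1$, the set $S$ is empty, so $|\psi_i|\le0.1$. Expression (2) is increasing in $h$. Hence $1+r_i$ rises by at most $2\epsilon$ in any step. At every fourth step, its new value is at most $0.6(1+r_i)+2\epsilon$. Starting from at most $0.01$, it never exceeds $0.02$. ∎

### A.3 Hiding the Bit

*Proof of Theorem 1.*

*Step 1: The alternatives.* Draw $y$ from the first-period law under $\theta_0$ and $z^{(1)}=-\mathbf 1$. Independently for each unit $l$ in a register, let $\omega_l=y_l$ with probability $e^\eta/(2\cosh\eta)$, and let $\omega_l=-y_l$ otherwise. Put $\omega_l=0$ on the relays. Obtain $A_\omega$ by adding $\eta\omega$ to the first column of $A_0$. This raises the rank by at most one, and part 1 follows.

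The likelihood of $\omega$ given $y$ is proportional to $e^{\eta\omega^\top y}$. By Bayes' rule, the law of $y$ given $\omega$ is exactly the untreated first-period law under $\theta_\omega$. Averaging over $\omega$ returns the law of $y$. All later transition kernels coincide, which proves part 2.

*Step 2: The first period.* At time $1$, a regular trajectory has $|\psi_i|\le1$ by (4). Suppose all registers receive treatment $s$. Including the term $\eta x^{(0)}$, their external field is $s\eta/2$ under $\theta_0$. Lemma 1 gives $sr_i\ge0.998$.

Call $\omega$ *good* if at most a fraction $0.003$ of each register has $\omega_l=1$. Taking $s=-1$ above, at most a fraction $0.001$ of each register has $y_l=1$, except with probability exponentially small in $m$. Each sign is then flipped with probability at most $e^{-2\eta}$. By Hoeffding's inequality, $\omega$ is good with probability at least $1-e^{-c_\eta N}$, for small $c_\eta$ and large $m$.

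Under $\theta_\omega$, a unit with $\omega_l=-1$ has external field at most $-\eta/2$ under either treatment. For good $\omega$, Lemma 1 therefore gives $r_i\le-0.99$ at time $1$.

*Step 3: The causal effects.* Decrease $c_\eta$ so that trajectories of length $T\le e^{c_\eta N}$ are regular with probability $1-o(1)$ as $m\to\infty$. Fix a good $\omega$. By Lemma 3, all registers stay at or above $0.98$ under $(\theta_0,z_1)$. They stay at or below $-0.98$ under $(\theta_\omega,z_1)$, $(\theta_0,-\mathbf 1)$ and $(\theta_\omega,-\mathbf 1)$.

By (3), the average relay outcome is $-1+|S|/n+O(w^2)$, and $S$ is the same under both parameters. Registers make up one third of the units. The difference in part 3 is thus at least
$$\frac{1.96-0.02}{3}-O(w^2)-o(1)\ge\frac12.\qquad∎$$

## Appendix B: Proof of Theorem 2

### B.1 Preliminaries

In Appendices B and C, constants are absolute. For a function on $\{-1,1\}^N$, write
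$$\partial_jf(y)=\tfrac12\big(f(1,y_{-j})-f(-1,y_{-j})\big),\qquad\operatorname{Lip}(f)=\max_y\|\nabla f(y)\|.$$
Under $\mu_b$, let $\tau_j=\tanh(b_j+J_jy)$ and $s_j=1-\tau_j^2$. Let $v_j=\operatorname{Var}(y_j)$, $V=\operatorname{diag}(v_j)$ and $\sigma=\max_j\|J_j\|$.

Theorem 1 of [2] states that an Ising model with interaction $0\preceq J'\prec I$ and any field satisfies
$$(1-\|J'\|)\operatorname{Var}f\le\sum_j\mathbb E\operatorname{Var}(f\mid y_{-j}).$$
We may assume $\|J\|\le1/4$ and take $J'=J+I/4$, which defines the same measure. Thus
$$\operatorname{Var}f\le2\sum_j\mathbb E\big[s_j(\partial_jf)^2\big]\le2\operatorname{Lip}(f)^2.\tag{5}$$
In particular, the covariance of $y$ is at most $2I$ under every field. Integrating twice gives
$$\mathbb E\exp\big(u^\top(y-\mathbb Ey)\big)\le\exp(\|u\|^2).\tag{6}$$

We use two lemmas, proved in Appendix C. The first says that one step acts on gradients almost linearly.

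**Lemma 4.** *Let $\sigma$ be below a small absolute constant, and put $\Delta_j=\operatorname{Cov}(f,y_j)/v_j$ under $\mu_b$. Then $(I-JV)\Delta=\mathbb E\nabla f+e$, where*
$$\|e\|^2\le C\sigma^2\mathcal D,\qquad\mathcal D=\|V^{1/2}\Delta\|^2+\mathbb E\|\nabla f-\mathbb E\nabla f\|^2.$$
*If $b=h+\eta x$ with $\eta\ge0$, the discrete gradient of $x\mapsto\mathbb E_{\mu_b}f$ equals $D\Delta$. Here $D$ is diagonal, $0\preceq D\preceq(\tanh\eta)I$ and $V\preceq4(I-D)$.*

The second controls products of the resulting matrices. It is the source of the exponent $1/4$.

**Lemma 5.** *There is $c_0>0$ with the following property. Let $L$ be a power of two, $n\le L$ and $\|J\|\le c_0L^{-1/4}$. Let $D_t,V_t$ be diagonal, with $0\preceq D_t\preceq I$ and $0\preceq V_t\preceq4(I-D_t)$. Given $g_0$, define*
$$u_t=(I-JV_t)^{-1}g_{t-1},\qquad g_t=D_tu_t,\qquad\mathcal E=\|g_n\|^2+\sum_{t=1}^nu_t^\top(I-D_t^2)u_t.$$
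*Then $\|g_n-D_n\cdots D_1g_0\|\le\frac1{10}\|g_0\|$ and $\frac12\|g_0\|^2\le\mathcal E\le2\|g_0\|^2$.*

### B.2 Decay of Gradients

Let $L$ be the smallest power of two with $L\ge e^{2\bar\eta}$. Then $\tanh\bar\eta\le1-1/L$. Taking $c$ small in (1) makes $\|J\|L^{1/4}$ and $\sigma\sqrt L$ as small as we need.

**Lemma 6.** *Under (1), for any fields and any $t\le s$, the function $f_t(x)=\mathbb E[f(x^{(s)})\mid x^{(t)}=x]$ satisfies*
$$\operatorname{Lip}(f_t)\le4\cdot2^{-(s-t)/L}\operatorname{Lip}(f).$$

*Proof.* Replacing $x^{(t)}$ by $(-1)^tx^{(t)}$ changes the sign of $\eta$ and preserves gradient norms, so assume $\eta\ge0$. It suffices to show that $n\le L$ steps multiply $\operatorname{Lip}$ by at most $2$, and that $L$ steps multiply it by at most $1/2$. Relabel these times as $0,\dots,n$, fix $x^{(0)}$, and normalize $\operatorname{Lip}(f_n)=1$.

*Step 1: The recursion.* Put $g^t=\nabla f_t(x^{(t)})$ and $\bar g^t=\mathbb E[g^t\mid x^{(t-1)}]$. Lemma 4 gives
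$$\Delta^t=R_t(\bar g^t+e^t),\qquad g^{t-1}=\Lambda_t(\bar g^t+e^t),$$
where $R_t=(I-JV_t)^{-1}$ and $\Lambda_t=D_tR_t$. The matrices and the error $e^t$ are functions of $x^{(t-1)}$. Iterating,
$$g^0=\mathbb E\Big[\Lambda_1\cdots\Lambda_ng^n+\sum_{t=1}^n\Lambda_1\cdots\Lambda_te^t\Big].\tag{7}$$
Lemma 5, with time reversed, shows that on every trajectory
$$\|\Lambda_1\cdots\Lambda_t\|\le(1-1/L)^t+0.1.\tag{8}$$

*Step 2: Summing the errors.* Define $Q_0=I$ and
$$Q_t=\Lambda_t^\top Q_{t-1}\Lambda_t+R_t^\top(I-D_t^2)R_t.$$
The form $\|g\|_{Q_t}^2=g^\top Q_tg$ is the energy $\mathcal E$ of Lemma 5 for the matrices at times $t,\dots,1$. Hence $\frac12I\preceq Q_t\preceq2I$. Also, $Q_t$ is determined by the trajectory before time $t$. With $a_t=\mathbb E\|g^t\|_{Q_t}^2$, we obtain
$$\mathbb E\|\bar g^t+e^t\|_{Q_t}^2\ge a_{t-1}+\tfrac14\mathbb E\|V_t^{1/2}\Delta^t\|^2,\qquad\mathbb E\|\bar g^t\|_{Q_t}^2\le a_t-\tfrac12\mathbb E\|g^t-\bar g^t\|^2.$$
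Combine these using $\|u+v\|^2\le(1+1/L)\|u\|^2+(1+L)\|v\|^2$ and Lemma 4:
$$a_{t-1}+\tfrac14\mathbb E\mathcal D_t\le(1+1/L)a_t+CL\sigma^2\,\mathbb E\mathcal D_t.$$
We may assume $CL\sigma^2\le1/8$. Multiplying by $(1+1/L)^{t-1}$ and summing gives $\sum_t\mathbb E\mathcal D_t\le24a_n\le48$. By Cauchy–Schwarz,
$$\sum_t\mathbb E\|e^t\|\le C\sigma\sqrt L\le0.01.$$

Now (7) and (8) give $\|g^0\|\le(1-1/L)^n+0.111$. This is always below $2$, and it is below $1/2$ when $n=L$. ∎

*Proof of Theorem 2.* We differentiate along the segment from $\theta'$ to $\theta$, using the score decomposition of [1]. The bounds on $\xi$ and $\eta$ hold along this segment. Write $\tilde\theta=\theta-\theta'$ and
$$U_t(y)=\big(\tilde\alpha^{(t)}+\tilde\beta z^{(t)}+\tilde\eta x^{(t-1)}\big)^\top y+\tfrac12\tilde\xi\,y^\top\Gamma y.\tag{9}$$
The score of step $t$ is $U_t(x^{(t)})$ minus its conditional mean. For $f(y)=\frac1N\sum_iy_i$, the derivative of $\mathbb Ef(x^{(s)})$ is therefore
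$$\sum_{t\le s}\mathbb E\operatorname{Cov}\big(f_t(x^{(t)}),U_t(x^{(t)})\mid x^{(t-1)}\big).$$
We have $\operatorname{Lip}(f)=N^{-1/2}$ and $\|\Gamma y\|\le\sqrt N$. By (5) and Lemma 6, the $t$th term has absolute value at most
$$8\cdot2^{-(s-t)/L}\Big(\frac{\|\tilde\alpha^{(t)}\|}{\sqrt N}+|\tilde\beta|+|\tilde\eta|+|\tilde\xi|\Big).$$
Average over $s$, sum the geometric series and apply Cauchy–Schwarz. This gives $|M_\theta(z)-M_{\theta'}(z)|\le CL\|\tilde\theta\|_\star^{1/2}$. Apply this bound to $z_0$ and $z_1$, and use $L\le2e^{2\bar\eta}$. ∎

## Appendix C: Auxiliary Lemmas

### C.1 Proof of Lemma 4

*Step 1: Conditional variances.* Put $X_j=J_j(y-\mathbb Ey)$ and $\bar s_j=\operatorname{sech}^2(b_j+J_j\mathbb Ey)$. The function $\log\operatorname{sech}^2$ is $2$-Lipschitz. Hence
$$|s_j/\bar s_j-1|\le2|X_j|e^{2|X_j|},\qquad\operatorname{Var}\tau_j\le\bar s_j^2\,\mathbb E\big[X_j^2e^{4|X_j|}\big].$$
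By (6), the last expectation is $O(\sigma^2)$. Since $v_j=\mathbb Es_j+\operatorname{Var}\tau_j$, we get $v_j=\bar s_j(1+O(\sigma))$. The ratios $\lambda_j=s_j/v_j$ therefore satisfy
$$\mathbb E(\lambda_j-1)^2\le C\sigma^2,\qquad|\mathbb E\lambda_j-1|=\frac{\operatorname{Var}\tau_j}{v_j}\le C\sigma^2v_j.\tag{10}$$

*Step 2: The error.* Conditioning on $y_{-j}$ gives $\operatorname{Cov}(f,y_j)=\mathbb E[s_j\partial_jf]+\operatorname{Cov}(f,\tau_j)$. Divide by $v_j$ and put $\rho_j=\tau_j/v_j-J_jy$. The claimed identity holds with
$$e_j=\operatorname{Cov}(\lambda_j,\partial_jf)+(\mathbb E\lambda_j-1)\,\mathbb E\partial_jf+\operatorname{Cov}(f,\rho_j).$$

By the mean value theorem, $\partial_i\rho_j=J_{ji}(\lambda_j-1)+O(J_{ji}^2\lambda_j)$. The symmetric matrix $(J_{ji}^2)$ has row sums at most $\sigma^2$, and hence operator norm at most $\sigma^2$. For a unit vector $u$, (5) and (10) now give
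$$\operatorname{Var}(u^\top\rho)\le C\sum_ju_j^2\,\mathbb E\big[(\lambda_j-1)^2+\sigma^4\lambda_j^2\big]\le C\sigma^2.$$
Thus $\sum_j\operatorname{Cov}(f,\rho_j)^2\le C\sigma^2\operatorname{Var}f$.

Let $\mathcal D'=\|V^{1/2}\mathbb E\nabla f\|^2+\mathbb E\|\nabla f-\mathbb E\nabla f\|^2$. Since $s_j\le1$ and $\mathbb Es_j\le v_j$, inequality (5) gives $\operatorname{Var}f\le4\mathcal D'$. Bounding the other two terms of $e_j$ by (10), we get $\|e\|^2\le C\sigma^2\mathcal D'$. The identity also gives $\|V^{1/2}\mathbb E\nabla f\|\le2\|V^{1/2}\Delta\|+\|e\|$. For small $\sigma$, we can absorb the resulting multiple of $\|e\|^2$ and replace $\mathcal D'$ by $\mathcal D$.

*Step 3: The previous state.* We have $\Delta_j=\frac12(\mathbb E[f\mid y_j=1]-\mathbb E[f\mid y_j=-1])$. Neither conditional expectation depends on $x_j$. Moreover, $\mathbb Ey_j=\tanh(\zeta+\eta x_j)$ for some $\zeta$ that does not depend on $x_j$. So the $j$th discrete derivative of $\mathbb Ef$ is $D_{jj}\Delta_j$, where
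$$D_{jj}=\tfrac12(m_+-m_-)\in[0,\tanh\eta],\qquad m_\pm=\tanh(\zeta\pm\eta).$$
Finally, $v_j$ equals $1-m_+^2$ or $1-m_-^2$. Both are at most $2(1-m_+)+2(1+m_-)=4(1-D_{jj})$. ∎

### C.2 Proof of Lemma 5

Pad the sequence with $D_t=I$ and $V_t=0$ so that $n=L$, and normalize $\|g_0\|=1$. With $\psi_t=JV_tu_t$, the iteration reads
$$u_t=g_{t-1}+\psi_t,\qquad g_t=D_tu_t.\tag{11}$$
We first study (11) for an arbitrary input $(g_0,\psi)$, where the coordinates decouple.

For $\ell\in\{1,2,4,\dots,L\}$, let $\mathcal I_\ell$ partition $\{1,\dots,L\}$ into consecutive blocks of length $\ell$. With absolute values taken coordinatewise, define
$$q_\ell^2=\sum_{K\in\mathcal I_\ell}\Big\|\sum_{t\in K}(I-D_t)|u_t|\Big\|^2.$$
Both $q_\ell$ and $\mathcal E^{1/2}$ are seminorms of the input, and $q_\ell$ is nondecreasing in $\ell$.

*Step 1: General inputs.* Consider one coordinate, with diagonal entries $\delta_t$. From (11),
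$$(1-\delta_t)|u_t|\le|g_{t-1}|-|g_t|+|\psi_t|,\qquad\mathcal E=g_0^2+\sum_t(2u_t\psi_t-\psi_t^2).\tag{12}$$
In particular, an input with a single nonzero entry has energy equal to the square of that entry. Telescoping and the triangle inequality give, for vectors,
$$\max(q_L,\mathcal E^{1/2})\le\Big\||g_0|+\sum_t|\psi_t|\Big\|.\tag{13}$$

*Step 2: Inputs that cancel on blocks.* Suppose $g_0=0$ and $\psi$ sums to zero on every $K\in\mathcal I_\ell$. Put $m_K=\sum_{t\in K}|\psi_t|$ and $\mathfrak m^2=\sum_K\|m_K\|^2$. We claim that
$$q_\ell\le2\mathfrak m,\qquad\mathcal E\le6\mathfrak m^2.\tag{14}$$

It suffices to treat one coordinate. Let $a_K$ and $a_K'$ be the values of $|g|$ just before $K$ and at its end, and let $r_K=1-\prod_{t\in K}\delta_t$. Each $\psi_t$ enters the end value with a weight in $[1-r_K,1]$. Since these inputs sum to zero,
$$a_K'\le(1-r_K)a_K+r_Km_K.$$
Square, use convexity and telescope to obtain $\sum_Kr_Ka_K^2\le\mathfrak m^2$. Separating the starting value from the inputs in $K$ also gives
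$$\sum_{t\in K}(1-\delta_t)|u_t|\le r_Ka_K+m_K.$$
These two bounds prove $q_\ell\le2\mathfrak m$.

Since $u_{t+1}-u_t=\psi_{t+1}-(1-\delta_t)u_t$, the oscillation of $u$ on $K$ is at most $r_Ka_K+2m_K$. Using cancellation again in (12),
$$\mathcal E\le2\sum_Km_K(r_Ka_K+2m_K)\le6\mathfrak m^2.$$

*Step 3: Dyadic decomposition.* Return to the actual input, and put
$$p_\ell^2=\sum_{K\in\mathcal I_\ell}\Big\|\sum_{t\in K}\psi_t\Big\|^2,\qquad P=\sum_\ell p_\ell.$$
Let $\Pi_\ell$ replace a sequence by its averages on the blocks of $\mathcal I_\ell$. For each $\ell$,
$$\psi=(\psi-\Pi_\ell\psi)+\sum_{\ell\le\ell'<L}(\Pi_{\ell'}-\Pi_{2\ell'})\psi+\Pi_L\psi.$$
The first term cancels on blocks of length $\ell$ and has $\mathfrak m\le\sqrt\ell\,p_1$. The term indexed by $\ell'$ cancels on blocks of length $2\ell'$ and has $\mathfrak m\le\sqrt2\,p_{\ell'}$. For the last term, the right side of (13) equals $p_L$. Adding the contribution of $g_0$, (13) and (14) give
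$$q_\ell\le1+2\sqrt\ell\,p_1+3P.\tag{15}$$
With $\ell=1$ the first term vanishes, and the same decomposition gives
$$\mathcal E(0,\psi)^{1/2}\le4P.\tag{16}$$

*Step 4: Closing the loop.* Since $\sum_{t\in K}\psi_t=J\sum_{t\in K}V_tu_t$, we have $p_\ell\le4\|J\|q_\ell$. Thus (15) gives $p_1\le4\|J\|(1+5P)$. Substitute this back into (15) and sum over $\ell$, using $\sum_\ell\sqrt\ell\le4\sqrt L$:
$$P\le\Big(4\|J\|\log_2(2L)+128\|J\|^2\sqrt L\Big)(1+5P).$$
For small $c_0$, the first factor is at most $1/45$, so $P\le1/40$. By (16), the input $(0,\psi)$ has $\mathcal E^{1/2}\le1/10$. Its final value is $g_n-D_n\cdots D_1g_0$, which proves the first claim. The second follows from the triangle inequality and $\mathcal E(g_0,0)=1$. ∎

## Appendix D: Proof of Corollary 2

By Theorem 2, it suffices to bound the parameter error. Put $\tilde\theta=\hat\theta-\theta$ and $\mathfrak d^2=NT\|\tilde\theta\|_\star$. We show that $\mathbb E\mathfrak d^2\le Ck(N+T)$. Here constants may depend on $B,d,\bar\eta,\varkappa$. All local fields are bounded by such a constant.

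Let $X_-$ have columns $x^{(t-1)}$, and put $F=\tilde A+\tilde\beta Z+\tilde\eta X_-$, with columns $F^{(t)}$. Define $U_t$ by (9), with $z=Z$.

*Step 1: Curvature.* Consider the transition law at any parameter between $\theta$ and $\hat\theta$. Partition the units into $d+1$ independent sets. Conditioning on the complement of each set in turn gives
$$\operatorname{Var}U_t\ge c\,\mathbb E\|F^{(t)}+\tilde\xi\Gamma y\|^2\ge c\big(\tfrac12\|F^{(t)}\|^2-N\tilde\xi^2\big).$$

Next, partition the edges greedily into at most $2d^2$ induced matchings. Given the spins outside one matching, its pairs are independent, and each of their four states has probability at least $c$. Each pair $\{i,j\}$ then contributes variance at least $c\tilde\xi^2\Gamma_{ij}^2$. Hence $\operatorname{Var}U_t\ge cN\tilde\xi^2$. Together, the two bounds give
$$\operatorname{Var}U_t\ge c\big(\|F^{(t)}\|^2+N\tilde\xi^2\big).$$

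*Step 2: Noise.* Let $E$ have columns $\varepsilon^t=x^{(t)}-\mathbb E[x^{(t)}\mid x^{(t-1)}]$. Let $E_-$ have columns $\varepsilon^{t-1}$, with $\varepsilon^0=0$. Iterating (6) and taking nets of the two unit spheres gives $\mathbb E\|E\|^2\le C(N+T)$.

Consider the five sums
$$\langle E,Z\rangle,\quad\langle E_-,Z\rangle,\quad\langle E,X_-\rangle,\quad\sum_t(x^{(t)})^\top\Gamma x^{(t)},\quad\sum_{t<T}(\varepsilon^t)^\top x^{(t)},$$
where each term of the last two is centered at its conditional mean. By (5), each is a martingale sum with second moment $O(NT)$. Let $\Xi$ be $\sqrt k\,\|E\|$ plus $(NT)^{-1/2}$ times the sum of their absolute values. Then $\mathbb E\Xi^2\le Ck(N+T)$.

Since $\operatorname{rank}\tilde A\le2k$, the score in direction $\tilde\theta$ is at most $C\Xi\mathfrak d$. Optimality of $\hat\theta$, Taylor's theorem and Step 1 give
$$\|F\|_F^2+NT\tilde\xi^2\le C\Xi\mathfrak d.\tag{17}$$

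*Step 3: Separating the parameters.* The conditional mean of $(\varepsilon^t)^\top x^{(t)}$ is $\sum_jv_j\ge cN$. Thus $\langle E_-,X_-\rangle\ge cNT-\Xi\sqrt{NT}$. Pairing the definition of $F$ with $E_-$ yields
$$|\tilde\eta|\big(cNT-\Xi\sqrt{NT}\big)\le2\sqrt{NT}\,\|F\|_F+C\Xi\mathfrak d.$$
Since $|\tilde\eta|\le C$ and $\mathfrak d\le C\sqrt{NT}$, we get $\sqrt{NT}\,|\tilde\eta|\le C(\|F\|_F+\Xi)$. Assumption 2 and (17) now give $\mathfrak d\le C(\sqrt{\Xi\mathfrak d}+\Xi)$. Hence $\mathfrak d\le C\Xi$, which completes the proof. ∎
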